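# The Size of Exact Linear Relaxations for Winner Determination in Discount Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a discount auction, each of $N$ suppliers prices $M$ items and offers a discount that depends on how many items it wins. Fixing these numbers leaves a transportation problem. For fixed $N$, listing all the possibilities gives a linear program with $O(M^N)$ inequalities and no duality gap. We prove that this exponent is optimal. For every fixed $N\ge2$, a linear relaxation that is always exact, and whose constraints do not depend on the prices, needs $M^{N-o(1)}$ inequalities, whatever variables it uses. The bound holds even when all suppliers share one known, sufficiently small, concave discount function. For a common and sufficiently small linear discount, we prove a bound of $M^{N-1-o(1)}$. For a single-step discount with any fixed rate, a suitable threshold and polynomially many items, $2^{(1-\varepsilon)N}$ inequalities are necessary for large $N$, while $2^N N(M+1)$ suffice.

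*Key words:* Discount auctions, linear relaxation, valid inequalities, extension complexity, transportation problem.

## 1. Introduction

A buyer who procures many different items is often offered a discount on the whole order. Discount auctions, introduced by Kameshwaran, Benyoucef and Xie [14], express such offers with $2M$ numbers per supplier: a price for each item and a discount for each order size. Winner determination is NP-hard [15], as it is for the related total quantity discount problem [11].

The branch-and-cut algorithms of [15] use an integer program strengthened by $NM^2$ cuts. In their experiments the cuts brought the average duality gap below one percent, and instances with linear discounts needed no branching. The authors noted that the cuts do not give the integer hull, and they asked whether further cuts would repay their cost. This raises a more basic question. How many inequalities does it take to close the gap, if any cuts and any reformulation are allowed?

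The network structure identified in [15] gives an upper bound. The *supply vector* of an allocation records how many items each supplier wins, and each supply vector defines a transportation problem. The disjunctive method of Balas [1] joins these problems into one linear program, with $O(M^N)$ inequalities for fixed $N$. Natural formulations can be far from smallest: Goemans [9] reduced the quadratic assignment formulation of the permutahedron to nearly linear size. One might hope for a much larger saving here, since the bids contain only $2NM$ numbers.

We show that there is no saving in the exponent. For every fixed $N\ge2$, the integer hull has extension complexity $M^{N-o(1)}$. The same bound applies to relaxations that need to be exact only for actual discount bids. We prove a bound of $M^{N-1-o(1)}$ for small linear discounts. We also determine the optimal base, namely 2, for single-step discounts with many suppliers. All the bounds concern exact relaxations whose constraints are chosen before the prices are known.

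Lower bounds of this kind originate with Yannakakis [20]. Fiorini et al. [7] proved exponential bounds for the correlation polytope, and Kaibel and Weltge [13] obtained $1.5^n$, against the upper bound $2^n$. Gajarský, Hliněný and Tiwary [8] excluded formulations of fixed-parameter size for independent sets. These results do not determine exponents. Kwan, Sauermann and Zhao [17] constructed low-dimensional polytopes that need almost one inequality per vertex. Conforti, Di Summa and Faenza [5] showed that the disjunctive method is optimal in the worst case in its number of additional variables. We know of no earlier extension complexity bound for discount auctions.

Section 2 describes the problem. Section 3 defines exact relaxations and gives the upper bounds. Section 4 proves the main theorem, and Section 5 treats step discounts. Section 6 draws consequences for cuts, and Section 7 concludes.

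## 2. Discount auctions

Supplier $j\in\{1,\dots,N\}$ quotes a finite price $Q_j^m>0$ for each item $m\in\{1,\dots,M\}$, together with discounts $0=\theta_j^1\le\dots\le\theta_j^M<1$. An *allocation* $\sigma$ assigns every item to one supplier. Its supply vector is given by $\delta_j=|\sigma^{-1}(j)|$, and its cost is

$$C(\sigma)=\sum_{j:\,\delta_j>0}\bigl(1-\theta_j^{\delta_j}\bigr)\sum_{m:\,\sigma(m)=j}Q_j^m .$$

The winner determination problem is to minimize $C$.

We consider three classes of instances. In each class the prices are arbitrary, and all suppliers use the same fixed discount function.

1. *Concave*, with parameter $\eta>0$: $\theta^i=\eta(i-1)/(1+\eta i)$.
2. *Linear*, with parameter $0<\eta<1/M$: $\theta^i=\eta(i-1)$.
3. *Step*, with rate $\theta\in(0,1)$ and threshold $L\ge2$: $\theta^i=0$ for $i<L$ and $\theta^i=\theta$ for $i\ge L$.

## 3. Integer programming formulation and linear relaxations

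### 3.1. Exact relaxations

The formulation of [15] has binary variables $v_j^i$, meaning that supplier $j$ wins $i$ items, and $w_j^{im}$, meaning that $m$ is one of those items. It minimizes $\sum_{j,i,m}(1-\theta_j^i)Q_j^mw_j^{im}$ subject to

$$\sum_i v_j^i\le1,\qquad \sum_m w_j^{im}=iv_j^i,\qquad \sum_{j,i}w_j^{im}=1,\qquad 0\le w_j^{im}\le v_j^i. \tag{1}$$

The inequalities $w_j^{im}\le v_j^i$ are the cuts. The bids enter only through the objective, and this is the one feature of (1) that we retain.

**Definition 1.** A *linear relaxation* for a class of instances with given $N$ and $M$ consists of

- a polyhedron $P$ of any dimension,
- a point $\xi_\sigma\in P$ for every allocation $\sigma$, and
- for every instance, an affine function that takes the value $C(\sigma)$ at every $\xi_\sigma$.

Its *size* is the number of inequalities describing $P$; equations are not counted. It is *exact* if, for every instance, the minimum of the affine function over $P$ equals $\min C$.

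The *extension complexity* of the integer hull of (1) is the least number of inequalities describing a polyhedron that projects onto it. Any such polyhedron gives an exact relaxation for all instances.

### 3.2. Relaxations from the network structure

**Proposition 1.** *The integer hull of (1) has extension complexity at most $NM\binom{M+N-1}{N-1}$. Every step class has an exact relaxation of size at most $2^NN(M+1)$.*

PROOF. Following [1], introduce variables $\alpha_\delta$ and $f^\delta_{jm}\ge0$ for every supply vector $\delta$, with

$$\sum_\delta\alpha_\delta=1,\qquad \sum_jf^\delta_{jm}=\alpha_\delta,\qquad \sum_mf^\delta_{jm}=\delta_j\alpha_\delta .$$

Every feasible point is a convex combination of points that have a single $\alpha_\delta=1$. These form transportation polytopes, so the vertices correspond to the allocations. The projection is $v_j^i=\sum_{\delta:\delta_j=i}\alpha_\delta$ and $w_j^{im}=\sum_{\delta:\delta_j=i}f_{jm}^\delta$.

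For a step class, index the variables by sets $J$ of suppliers. Replace the last equations by $\sum_mf^J_{jm}\ge L\alpha_J$ for $j\in J$, and apply the discount only to the suppliers in $J$. Each vertex is an allocation charged at least its cost. Each allocation is charged exactly its cost for the right $J$. ∎

### 3.3. Slack functions

Let $s_1,\dots,s_R$ be nonnegative functions on a set of allocations. We say that they *generate* a function $\Phi$ on that set if $\Phi-\min\Phi$ is a nonnegative linear combination of them. Generation implies the following *witness property*.

**(W)** If $\sigma$ does not minimize $\Phi$, then some $s_t$ is positive at $\sigma$ and vanishes at every minimizer of $\Phi$.

The next lemma is the standard observation of [20].

**Lemma 1.** *If a class has an exact relaxation of size $R$, then one collection of $R$ nonnegative functions generates all its cost functions.*

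PROOF. Let $s_t(\sigma)$ be the slack of the $t$-th inequality at $\xi_\sigma$. For each instance, an optimal dual solution supplies the coefficients. ∎

## 4. A fixed number of suppliers

**Theorem 1.** *Fix $N\ge2$ and $\varepsilon>0$. For every sufficiently large $M$ there is $\eta_0>0$ such that the following hold for all $0<\eta<\eta_0$.*

*(a) Every exact relaxation for the concave class has size at least $M^{N-\varepsilon}$.*

*(b) Every exact relaxation for the linear class has size at least $M^{N-1-\varepsilon}$.*

*In particular, for fixed $N$ the integer hull of (1) has extension complexity $M^{N-o(1)}$.*

We construct instances with so many optimal allocations that no inequality can be a witness in (W) very often. Sections 4.2 and 4.3 limit the number of supply vectors that one inequality can serve, which gives the factor $M^{N-1}$. Section 4.4 limits the number of items that it can serve, which gives the last factor $M$. Throughout this section, $n=N-1$.

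### 4.1. Small discounts

Call items $1,\dots,N$ *anchors*, and let $\Omega$ be the set of allocations that give anchor $j$ to supplier $j$ for every $j$. A *test function* is a function on $\Omega$ of the form

$$\Phi(\sigma)=\sum_m\bigl(r^m_{\sigma(m)}+c^m\,\delta_{\sigma(m)}\bigr),$$

with arbitrary real coefficients $r_j^m$ and $c^m$. Test functions form a vector space. Those with $c=0$ are called *additive*. They include the constants and the number of items of any given set that a given supplier wins.

**Lemma 2.** *Suppose that no $R$ nonnegative functions generate all members of a given finite family of test functions. Then, for all sufficiently small $\eta$, no $R$ nonnegative functions generate all costs of the concave class. If every $c^m$ in the family is negative, the same holds for the linear class.*

PROOF. To each $\Phi$ in the family we associate an instance. In both cases, the price of an anchor at the other suppliers is set so high that every optimal allocation lies in $\Omega$.

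In the concave class, $1-\theta^i=(1+\eta)/(1+\eta i)$. Take $H>\max_m|c^m|$, set $Q_j^m=H-c^m+\eta r_j^m$, and add $H/\eta$ to the price of each anchor. On $\Omega$,

$$\frac{C(\sigma)}{1+\eta}=\frac{NH}{\eta}+\sum_m\frac{-c^m+\eta r^m_{\sigma(m)}}{1+\eta\delta_{\sigma(m)}}
=\frac{NH}{\eta}-\sum_mc^m+\eta\Phi(\sigma)+O(\eta^2).$$

In the linear class, set $Q_j^m=-c^m+\eta r_j^m$. Then $C=-(1+\eta)\sum_mc^m+\eta\Phi+O(\eta^2)$ on $\Omega$.

In both cases the prices are positive for small $\eta$, and $(C-\min C)/\eta\to\Phi-\min\Phi$ on $\Omega$.

Suppose that $R$ generating functions exist along a sequence $\eta\to0$. Restrict them to $\Omega$ and scale each to have sum one, replacing any zero function by a constant with coefficient zero. The functions and the coefficients of $(C-\min C)/\eta$ are then bounded. A convergent subsequence yields $R$ functions that generate the family, a contradiction. (This is the closedness of nonnegative rank; see [3].) ∎

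### 4.2. Sets described by pairwise differences

Fix a prime $p>n$ and an integer $\ell>n$. For an integer $b\ge1$, a *point* is a matrix $x\in\mathbb F_p^{b\times n}$. Its columns are $x_1,\dots,x_n$, and we put $x_N=0$. There are $V=p^{bn}$ points.

Let $q=(2p)^b$. Reading the entries of $x_j$ as digits $0,\dots,p-1$ in base $2p$ gives an integer $\lambda_j(x)\in[0,q)$, the *code* of $x_j$. The integer $\lambda_j(x)-\lambda_k(x)$ determines $x_j-x_k$, because expansions in base $2p$ with digits in $[-(p-1),p-1]$ are unique. We order the points lexicographically by $(\lambda_1,\dots,\lambda_n)$ and write $\succ$ for this order.

For each nonzero $u\in\mathbb F_p^n$, take a separate copy of a triangle-free graph with chromatic number greater than $p^{\ell n}$. Such graphs exist [18]. Let $d$ be the total number of vertices, which does not depend on $b$. Orient every edge, and associate with it the difference of the unit vectors of its ends in $\mathbb F_p^d$. These vectors are the *labels*, and $G_u$ is the set of labels of copy $u$. They have two properties.

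**(G1)** Any three or fewer distinct labels are linearly independent, because the corresponding edges form a forest.

**(G2)** If a subspace $K\subseteq\mathbb F_p^d$ has dimension at most $\ell n$, then $K^\perp$ meets every $G_u$. Indeed, colour vertex $i$ by the functional $g\mapsto g_i$ on $K$. There are at most $p^{\ell n}$ colours, so every copy has a monochromatic edge, and its label lies in $K^\perp$.

**Definition 2.** Let $A\in\mathbb F_p^{d\times b}$. A point $x$ is a *successor* of $x^0$ if $x\succ x^0$ and, for some $u\ne0$ and $a\in G_u$,

$$A(x-x^0)=au^{\mathsf T},\qquad\text{and}\qquad x_j=x_j^0\ \text{ whenever } u_j=0 .$$

**Lemma 3.** *Let $F$ consist of $x^0$ and its successors.*

*(a) Let $x$ be a point such that, for every $j<k\le N$, some $x'\in F$ has $x_j-x_k=x'_j-x'_k$. Then $x\in F$.*

*(b) There are functions $f_j:\mathbb F_p^b\to\{0,1\}$ such that $\sum_{j\le n}f_j(x_j)$ equals $0$ at $x^0$ and $1$ at every successor.*

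PROOF. (a) Put $Z_j=A(x_j-x_j^0)$, so that $Z_N=0$. Extend every $u$ by $u_N=0$. By hypothesis, each $Z_j-Z_k$ is zero or equals $(u_j-u_k)a$ for some $u$ and some $a\in G_u$. The pair $(j,N)$ also shows that $Z_j=0$ implies $x_j=x_j^0$. So if all $Z_j$ vanish, then $x=x^0$.

Otherwise, each nonzero $Z_j$ is a multiple of a label. By (G1) they are all multiples of the same label $a\in G_u$, since a combination of two distinct labels with nonzero coefficients is not a multiple of any label. Write $Z_j=u'_ja$. Then

$$u'_j-u'_k\in\{0,\ u_j-u_k\}\quad\text{for all }j,k .$$

Taking $k=N$ gives $u'_j\in\{0,u_j\}$. Choose $j$ with $u'_j=u_j\ne0$. If $u'_k=0$, the display forces $u_k=0$. Hence $u'=u$.

It remains to check the order. Let $j$ be the first index with $u_j\neq0$. A point $x'\in F$ with $x'_j=x_j$ is a successor with the same label $a$, and hence with the same $u$. It first differs from $x^0$ in column $j$, so $\lambda_j(x)=\lambda_j(x')>\lambda_j(x^0)$. The earlier columns of $x$ agree with those of $x^0$, so $x\succ x^0$.

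(b) Set $f_j(x_j)=1$ exactly when $A(x_j-x_j^0)$ is a nonzero multiple of a label in some $G_u$ for which $j$ is the first index with $u_j\ne0$. ∎

### 4.3. Random successors

Given $A$ and a set $X$ of points, call $x^0\in X$ *terminal* in $X$ if it has no successor in $X$.

**Lemma 4.** *There is a constant $\kappa=\kappa(N,p,\ell)$ such that, for every $b$, every set $X$ of points and a uniformly random $A$, the expected number of terminal points of $X$ is at most $\kappa V^{n/\ell}$.*

The proof adapts the density-restoring idea of [10,16] from coordinates to linear combinations of columns.

PROOF. Let $\Delta=V^{1/\ell}$. Call a set $Y$ of at least two points *spread* if, for every $\nu\in\mathbb F_p^n$, the map $x\mapsto x\nu$ is either constant on $Y$ or takes each value at most $|Y|/\Delta$ times.

*Step 1: every set of more than $\Delta^n$ points has a spread subset.* While the set is not spread, restrict it to a value of some nonconstant $x\nu$ that is taken too often. After $i\le n$ restrictions, more than $\Delta^{n-i}$ points remain. The vectors $\nu$ with constant $x\nu$ then form a subspace of dimension at least $i$. At $i=n$ this would leave both more than one point and at most one point. So the process stops earlier.

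*Step 2: discarding a few points.* For a subspace $K\subseteq\mathbb F_p^d$, let $A_K$ denote the family $(g^{\mathsf T}A)_{g\in K}$. Partition $X$ into at most $p^{dn}$ classes according to the values $(g^{\mathsf T}Ax)_{g\in K}$. Call $x^0$ *$K$-low* if it is the least point of a spread subset of its class. In that case fix one such subset $Y_K$, by a rule that depends only on $x^0$ and the class.

The points of a class that are not $K$-low contain no spread subset, so there are at most $\Delta^n$ of them. The number of subspaces $K$ is a constant. Hence, for every $A$, all but $O(\Delta^n)$ points of $X$ are $K$-low for every $K$.

*Step 3: terminal points force biases.* Fix $x^0\in X$. If $x^0$ is $K$-low, let $U$ be the space of all $\nu$ with $x\nu$ constant on $Y_K$. For $x\in Y_K$, the matrix $A(x-x^0)$ lies in

$$E_K=\operatorname{span}\{eu^{\mathsf T}:\ e\in K^\perp,\ u\in U^\perp\}.$$

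Let $\chi$ be a nontrivial additive character of $\mathbb F_p$, and write $\langle B,Z\rangle=\operatorname{tr}(B^{\mathsf T}Z)$. Call $B\in\mathbb F_p^{d\times n}$ *$K$-biased* if $x^0$ is $K$-low, $\langle B,\cdot\rangle$ is not identically zero on $E_K$, and

$$\Bigl|\frac1{|Y_K|}\sum_{x\in Y_K}\chi(\langle B,Ax\rangle)\Bigr|\ge p^{-dn}. \tag{2}$$

Suppose that $x^0$ is terminal and $K$-low, with $\dim K\le\ell n$. We claim that a $K$-biased matrix exists.

If column $j$ is not constant on $Y_K$, then $u_j=0$ for only a fraction $1/p$ of the vectors $u\in U^\perp$. Since $p>n$, some $u\in U^\perp$ is nonzero at all such columns. There is at least one such column, so $u\ne0$. By (G2), choose $a\in G_u\cap K^\perp$.

A point $x\in Y_K$ with $A(x-x^0)=au^{\mathsf T}$ would be a successor of $x^0$. So, for uniform $x\in Y_K$, the distribution of $A(x-x^0)$ misses an element of $E_K$. By Fourier inversion on $E_K$, some nontrivial character has mean of modulus at least $1/|E_K|\ge p^{-dn}$. This proves the claim.

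Consequently, if $x^0$ is terminal and $K$-low for every $K$, there are matrices $B_1,\dots,B_\ell$ such that each $B_i$ is $K_{i-1}$-biased. Here $K_0=\{0\}$, and $K_i$ is the span of the columns of $B_1,\dots,B_i$.

*Step 4: biases are unlikely.* Fix $K$ and $B$, and condition on $A_K$. This determines whether $x^0$ is $K$-low and, if so, it determines $Y_K$ and $E_K$. If $\langle B,\cdot\rangle$ is not zero on $E_K$, there is $e\in K^\perp$ with $\nu=B^{\mathsf T}e\notin U$.

Adding $e\zeta^{\mathsf T}$ to $A$, with $\zeta\in\mathbb F_p^b$ uniform and independent, preserves the conditional distribution of $A$. It adds $\zeta^{\mathsf T}(x-x')\nu$ to $\langle B,A(x-x')\rangle$. Thus $\chi(\langle B,A(x-x')\rangle)$ has conditional mean zero unless $x\nu=x'\nu$. As $Y_K$ is spread, the square of the left side of (2) has conditional mean at most $1/\Delta$. Markov's inequality gives

$$\Pr[\,B\text{ is }K\text{-biased}\mid A_K\,]\le p^{2dn}/\Delta .$$

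For a fixed sequence $B_1,\dots,B_\ell$, the event that $B_i$ is $K_{i-1}$-biased is determined by $A_{K_i}$. The conditional bounds therefore multiply. There are $p^{dn\ell}$ sequences, so one of them is biased at every step with probability at most $p^{3dn\ell}/V$.

Summing over the at most $V$ choices of $x^0$, and adding the $O(\Delta^n)$ points of Step 2, proves the lemma. ∎

### 4.4. Hiding one item

Take $n(2h-1)+1$ *spare* items, where $h\ge1$. An assignment $\tau$ of them is *balanced* if suppliers $1$ and $N$ receive $h$ each and every other supplier receives $2h-1$. Let $\mathcal T$ be the set of balanced assignments.

A *frame* consists of a marked spare item $m^*$ and a partition of the other spare items into *links* $P_1,\dots,P_n$ of size $2h-1$. For a given frame, let $\mathcal T_j$ be the set of balanced assignments that send $m^*$ to $j$ and every item of $P_i$ to $i$ or $i+1$.

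In an assignment of $\mathcal T_j$, balance forces link $P_i$ to send $h$ items to $i$ if $i<j$, and $h-1$ items to $i$ if $i\ge j$. So all the $\mathcal T_j$ have the same positive size. By symmetry, a uniform member of $\mathcal T_j$ for a uniform frame is uniform in $\mathcal T$.

**Lemma 5.** *Let $T\subseteq\mathcal T$ have density $\mu>0$. For a uniform frame and a uniform $\tau\in\mathcal T_1$,*

$$\Pr[\tau\in T\text{ and }T\cap\mathcal T_N=\emptyset]\le\frac{2n^2}{h}\,\mu\ln\frac{3h}{\mu}.$$

The proof combines a Hellinger distance argument, as in [2], with the entropy proof of Chang's inequality [12].

PROOF. Let $\rho_j$ be the density of $T$ in $\mathcal T_j$, so that $\mathbb E\rho_j=\mu$. The probability equals

$$\mathbb E\bigl[\rho_1\mathbf 1_{\rho_N=0}\bigr]\le\mathbb E(\sqrt{\rho_1}-\sqrt{\rho_N})^2\le n\sum_{j=1}^n\mathbb E(\sqrt{\rho_j}-\sqrt{\rho_{j+1}})^2 .$$

Fix $j$. Condition on the set $S=P_j\cup\{m^*\}$ and on the other links. Then $m^*$ is uniform in $S$. Neither $\mathcal T_j\cup\mathcal T_{j+1}$ nor $\rho=(\rho_j+\rho_{j+1})/2$ depends on the choice of $m^*$.

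Suppose that $\rho>0$. Draw $\tau$ uniformly from $T\cap(\mathcal T_j\cup\mathcal T_{j+1})$, and let $\pi_m=\Pr[\tau(m)=j]$ for $m\in S$. Then $\rho_j=2\rho\pi_{m^*}$ and $\rho_{j+1}=2\rho(1-\pi_{m^*})$, so

$$(\sqrt{\rho_j}-\sqrt{\rho_{j+1}})^2\le2\rho\,(2\pi_{m^*}-1)^2 .$$

The restriction of $\tau$ to $S$ takes each value with probability at most $1/\bigl(\rho\binom{2h}{h}\bigr)$. Its entropy is therefore at least $2h\ln2-\ln(3h/\rho)$. By subadditivity and Pinsker's inequality, it is at most $2h\ln2-\frac12\sum_{m\in S}(2\pi_m-1)^2$. Hence

$$\sum_{m\in S}(2\pi_m-1)^2\le2\ln(3h/\rho).$$

Averaging over the $2h$ choices of $m^*$ bounds the conditional mean of $(\sqrt{\rho_j}-\sqrt{\rho_{j+1}})^2$ by $(2/h)\rho\ln(3h/\rho)$, read as $0$ when $\rho=0$. This bound is concave in $\rho$, and $\mathbb E\rho=\mu$. Jensen's inequality and summation over $j$ finish the proof. ∎

### 4.5. The instances

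Choose the largest $b$ for which $N^2q\le M/2$, and let $h=\lfloor M/(8N)\rfloor$. For large $M$, the items can be divided into

- the $N$ anchors,
- for each pair $j<k$, a *pool* of $2q$ items numbered $-q+1,\dots,q$,
- the spare items, which are omitted for part (b) of Theorem 1, and
- the remaining items, called *idle*.

For a point $x$ and $\tau\in\mathcal T$, define $\sigma(x,\tau)\in\Omega$ as follows. In pool $(j,k)$, the items numbered at most $\lambda_j(x)-\lambda_k(x)$ go to $j$, and the others go to $k$. Spare items follow $\tau$, and idle items go to $N$. When there are no spare items we write $\sigma(x)$.

**Lemma 6.** *For every $A$, every point $x^0$ and every frame, there is a test function $\Phi\ge0$ such that*

1. *$\Phi(\sigma(x^0,\tau))=1$ for all $\tau\in\mathcal T_1$;*
2. *$\Phi(\sigma(x,\tau))=0$ for all $\tau\in\mathcal T_1$ and all successors $x$ of $x^0$;*
3. *$\Phi(\sigma(x^0,\tau))=0$ for all $\tau\in\mathcal T_N$.*

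*Without spare items, there is a test function $\Phi\ge0$, with all $c^m<0$, that equals $1$ at $\sigma(x^0)$ and $0$ at $\sigma(x)$ for every successor $x$.*

PROOF. Call an allocation in $\Omega$ *regular* if idle items go to $N$, items of pool $(j,k)$ go to $j$ or $k$, items of $P_i$ go to $i$ or $i+1$, and $m^*$ goes to $1$ or $N$. The allocations in the statement are regular. Raising $r_j^m$ for all other assignments makes $\Phi$ positive on irregular allocations and does not change it on regular ones. So we consider only regular allocations. The function is built from three terms.

*The first term.* For $j<k$, let $q+y_{jk}$ be the number of items of pool $(j,k)$ that go to $j$. Put $y_{kj}=-y_{jk}$ and $Y_j=\sum_{k\ne j}y_{jk}$. Let $e_j$ be the number of spare items at $j$ minus the balanced number. Then $D_j=Y_j+e_j$ equals $\delta_j$ minus a constant, and $\sum_jD_j=0$. Define

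$$\Psi=\sum_{j<k}(Ny_{jk}-D_j+D_k)^2=N^2\sum_{j<k}y_{jk}^2+N\sum_jD_j(e_j-Y_j). \tag{3}$$

The identity uses $\sum_{j<k}y_{jk}(D_j-D_k)=\sum_jD_jY_j$ and $\sum_{j<k}(D_j-D_k)^2=N\sum_jD_j^2$.

Up to a constant, $e_j-Y_j$ is the number of spare items at $j$ minus the number of other items at $j$. So the last term of (3) agrees with a test function that has $c^m=N$ on spare items and $c^m=-N$ on all others.

The function $\Psi$ takes nonnegative integer values and vanishes at every regular $\sigma(x,\tau)$. Conversely, suppose that $\Psi=0$, and put $\lambda_j=y_{jN}$ and $\lambda_N=0$. Then $y_{jk}=\lambda_j-\lambda_k$ and $Y_j=D_j$. In particular, the spare items are balanced.

*The second term.* Let $z=1$ if $m^*$ goes to $N$, and $z=0$ otherwise. For real numbers $\gamma_0,\dots,\gamma_n$, consider the test function

$$\Theta=\gamma_0z+\sum_{i=1}^n\gamma_i\Bigl(\sum_{m\in P_i}\delta_{\sigma(m)}-(h-1)\delta_i-h\delta_{i+1}\Bigr).$$

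When $\Psi=0$, link $P_i$ sends $h-1+z$ items to $i$ and $h-z$ items to $i+1$. Then

$$\Theta=z\Bigl(\gamma_0+\sum_i\gamma_i(\delta_i-\delta_{i+1})\Bigr).$$

Moreover, $\delta_i-\delta_{i+1}$ equals $N(\lambda_i-\lambda_{i+1})$ plus a constant. So the bracket can be made any affine function of $\lambda$. Choose the $\gamma_i$ so that, when $\Psi=0$,

$$\Theta=z\,\omega(\lambda),\qquad\text{where}\quad \omega(\lambda)=\sum_{j=1}^nq^{\,n-j}\bigl(\lambda_j-\lambda_j(x^0)\bigr)-1 .$$

Thus $\omega=-1$ at $x^0$, and $\omega\ge0$ at every successor. Without spare items, put $\Theta=0$ and $z=0$.

*The third term.* Let $F$ and $f_j$ be as in Lemma 3. Regard $f_j$ as a function of the code, with value zero at integers that are not codes. Let $I_{jk}=\{\lambda_j(x)-\lambda_k(x):x\in F\}$, and put

$$\Gamma=\Lambda_1\sum_{j<k}\mathbf 1[y_{jk}\notin I_{jk}]+1-\sum_{j=1}^nf_j(y_{jN}),\qquad \Lambda_1=n+\max_{\lambda\in[-q,q]^n}|\omega(\lambda)| .$$

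Suppose that $\Psi=0$. If some $y_{jk}\notin I_{jk}$, then $\Gamma+\Theta>0$. Otherwise $\lambda$ consists of the codes of a point $x$, and $x\in F$ by Lemma 3(a). For $x=x^0$ we get $\Gamma+\Theta=1-z$. For a successor we get $\Gamma+\Theta=z\,\omega(\lambda)\ge0$.

*Combining the terms.* For large $\Lambda_2$, the function $\Lambda_2\Psi+\Theta+\Gamma$ is nonnegative on regular allocations and has the required values. It is a test function plus a sum $\sum_{j<k}\varphi_{jk}(y_{jk})$. Each $\varphi_{jk}(y)$ is $\Lambda_2N^2y^2$ plus a function that does not depend on $\Lambda_2$. So, for large $\Lambda_2$, each $\varphi_{jk}$ is convex on the integers of $[-q,q]$.

Replace $\varphi_{jk}(y_{jk})$ by the additive function

$$\varphi_{jk}(-q)+\sum_{t}\bigl(\varphi_{jk}(t)-\varphi_{jk}(t-1)\bigr),$$

where $t$ ranges over the numbers of the items of pool $(j,k)$ that go to $j$. By convexity this is at least $\varphi_{jk}(y_{jk})$. Equality holds when $j$ receives the lowest-numbered items, as it does in $\sigma(x,\tau)$. The resulting test function is $\Phi$. Without spare items it has $c^m=-\Lambda_2N$ for all $m$. ∎

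### 4.6. Counting the inequalities

PROOF OF THEOREM 1. (a) Fix one test function from Lemma 6 for each $A$, $x^0$ and frame. This is a finite family. Suppose that $s_1,\dots,s_R$ generate it. Define

$$X_{t,\tau}=\{x: s_t(\sigma(x,\tau))>0\},$$

$$T_t(A,x^0)=\{\tau\in\mathcal T:\ x^0\text{ is a terminal point of }X_{t,\tau}\},$$

and let $\mu_t(A,x^0)$ be the density of $T_t(A,x^0)$ in $\mathcal T$.

Fix $A$ and $x^0$. For any frame and any $\tau\in\mathcal T_1$, apply (W) at $\sigma(x^0,\tau)$ to obtain an index $t$. Properties 1 and 2 of Lemma 6 give $\tau\in T_t$. Property 3 gives $T_t\cap\mathcal T_N=\emptyset$. Thus the event of Lemma 5 always occurs for at least one of $T_1,\dots,T_R$.

For $T_t$, that event has probability at most $\mu_t$. So the indices with $\mu_t<1/(2R)$ contribute at most $1/2$ in total. Applying Lemma 5 to the other indices gives

$$\frac12\le\frac{2n^2}{h}\ln(6hR)\sum_{t=1}^R\mu_t(A,x^0).$$

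Now $\sum_{x^0}\mu_t(A,x^0)$ is the average, over $\tau\in\mathcal T$, of the number of terminal points of $X_{t,\tau}$. The sets $X_{t,\tau}$ do not depend on $A$. Summing over $x^0$, averaging over $A$ and using Lemma 4, we obtain

$$R\ln(6hR)\ge\frac{h\,V^{1-n/\ell}}{4n^2\kappa}. \tag{4}$$

For fixed $N$, $p$ and $\ell$, both $h$ and $q$ are of order $M$, and $V=q^{\,n\ln p/\ln(2p)}$. So the right side of (4) has order $M$ to the power

$$1+n\Bigl(1-\frac n\ell\Bigr)\frac{\ln p}{\ln(2p)} .$$

Choose $p$ and $\ell$ so that this exponent exceeds $N-\varepsilon/2$. Then $R\ge M^{N-\varepsilon}$ for large $M$. Lemmas 2 and 1 give (a).

(b) Omit the spare items, and suppose that $s_1,\dots,s_R$ generate the corresponding test functions. Let $X_t=\{x:s_t(\sigma(x))>0\}$, and let $X_0$ be the set of all points.

Fix $A$. A point with no successor at all is terminal in $X_0$. For any other point, (W) and Lemma 6 show that it is terminal in one of $X_1,\dots,X_R$. Lemma 4 now gives $V\le(R+1)\kappa V^{n/\ell}$. With the same $p$ and $\ell$, this yields $R\ge M^{N-1-\varepsilon}$ for large $M$. All $c^m$ are negative, so Lemmas 2 and 1 give (b).

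The last assertion of the theorem follows from (a) and Proposition 1. ∎

## 5. Step discounts

Theorem 1 uses small discounts. When the number of suppliers grows, enumeration is also nearly optimal for a single discount step of any size.

**Theorem 2.** *Fix $\theta\in(0,1)$ and $\varepsilon\in(0,1)$. For every sufficiently large $N$, there are $M\le N^{O(1/\varepsilon)}$ and a threshold $L$ such that every exact relaxation for the step class with rate $\theta$ has size at least $2^{(1-\varepsilon)N}$.*

The proof uses the quadratic objective of [7], and it uses sunflowers in the manner of Razborov [19]. A *sunflower* is a family of distinct sets whose pairwise intersections all coincide. By the lemma of Erdős and Rado [6], any family of more than $n!\,k^n$ sets of size $n$ contains a sunflower with $k+1$ members. The letters $n$, $b$ and $q$ take new values in this section.

PROOF. Let $b$ be the least even integer with $b\ge(10/\varepsilon)\log_2N$. Form $n=\lfloor N/b\rfloor\ge2$ disjoint groups of $b$ suppliers. A *half* of a group is a subset of size $b/2$. Each group has $q\ge2^b/(b+1)$ halves.

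*The instances.* For every two groups $g<g'$ and halves $S$ of $g$ and $S'$ of $g'$, create a *test item*. It is offered, at a price $\omega_{gg'}(S,S')>0$, by the suppliers of these two groups that lie outside $S\cup S'$. Let $L$ be the number of test items plus one. Give each group $Lb/2$ *filler* items, offered by its members at price 1. All other prices are so high that no optimal allocation uses them. Then $M\le N^{O(1/\varepsilon)}$.

Consider an allocation that avoids the high prices. Each group receives fewer than $L(b/2+1)$ items. So its suppliers that reach the threshold lie within some half $\lambda_g$. The test item of $(\lambda_g,\lambda_{g'})$ is then bought without discount. If $W$ is the sum over all items of their offered price, the cost is at least

$$(1-\theta)W+\theta\sum_{g<g'}\omega_{gg'}(\lambda_g,\lambda_{g'}). \tag{5}$$

Conversely, every choice $\lambda$ of halves has an allocation $\sigma_\lambda$, independent of $\omega$, that attains (5). Give $L$ fillers to each member of each $\lambda_g$. Give the test item of $(S,S')$ to a member of $(\lambda_g\setminus S)\cup(\lambda_{g'}\setminus S')$ if this set is nonempty. Otherwise give it to any supplier who offers it; that supplier stays below the threshold.

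Identify $\lambda$ with the $n$-element set of pairs $(g,\lambda_g)$. For any set $A$ of pairs consisting of a group and one of its halves, the function

$$G_A(\lambda)=(|A\cap\lambda|-1)^2$$

is a sum of functions of two coordinates. Hence, for suitable positive prices, (5) equals $\theta G_A(\lambda)$ plus a constant.

*The count.* Suppose that $s_1,\dots,s_R$ generate all the costs, where $R<2^N$. Let $X_t=\{\lambda:s_t(\sigma_\lambda)>0\}$, and let $X_0$ be the set of all $\lambda$. Put $k=3nN$. Call $\lambda\in X_t$ *isolated* in $X_t$ if it belongs to no sunflower with $k+1$ members in $X_t$. The isolated members contain no such sunflower, so there are at most $n!\,k^n\le(3N^3)^n$ of them.

We claim that every $\lambda$ is isolated in some $X_t$. Suppose that $\lambda$ is not. Form $A$ by including each pair outside $\lambda$ independently with probability $1/n$. Then $G_A(\lambda)=1$.

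For each $X_t$ that contains $\lambda$, take a sunflower in $X_t$ consisting of $\lambda$ and $k$ other members $\lambda'$. The sets $\lambda'\setminus\lambda$ are nonempty and pairwise disjoint. So the events $G_A(\lambda')=0$ are independent, and each has probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{3n}$. They all fail with probability at most $e^{-N}$.

Since $(R+1)e^{-N}<1$, there is an $A$ such that $G_A$ has a zero in every $X_t$ that contains $\lambda$. The zero in $X_0$ shows that $\sigma_\lambda$ is not optimal. The other zeros show that it has no witness. This contradicts (W) and proves the claim.

Therefore $q^n\le(R+1)(3N^3)^n$. For large $N$ we have $3N^3(b+1)\le N^5\le2^{\varepsilon b/2}$, so

$$R+1\ge2^{(1-\varepsilon/2)bn}\ge2^{(1-\varepsilon/2)(N-b)}.$$

Since $b=O(\log N)$, Lemma 1 completes the proof. ∎

## 6. Valid inequalities as cuts

Theorem 1 applies to exponentially large families of cuts whenever they have small extended descriptions. One example is the family of cover inequalities for the knapsack constraint on the total supply. Knapsack covers are the further cuts suggested in [15].

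**Corollary 1.** *Fix $N\ge3$. For large $M$, relaxation (1) has a positive gap on some instance even after adding both of the following:*

1. *every inequality valid for the binary vectors $v$ with $\sum_iv_j^i\le1$ for all $j$ and $\sum_{j,i}iv_j^i=M$;*
2. *every inequality valid for the integer hull that involves the variables of at most $N-2$ suppliers.*

PROOF. The first family is described by a unit flow in the usual dynamic programming network, which has $O(NM^2)$ arcs.

For the second, fix $N-2$ suppliers and apply the construction of Proposition 1, enumerating only their supplies. This describes the projection of the integer hull onto their variables with $O(M^{N-1})$ inequalities.

Joining these systems to (1) gives a relaxation of size $O(M^{N-1})$. By Theorem 1(a), it is not exact. ∎

The next corollary limits how far binary variables can replace inequalities. It uses the standard disjunctive argument; see [4] for general integer variables.

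**Corollary 2.** *Fix $N\ge2$ and $\varepsilon>0$. Modify Definition 1 by requiring $\beta$ coordinates to be binary, both in the points $\xi_\sigma$ and in the minimization. If such a formulation has $R$ inequalities and is exact for all instances, then $2^\beta(R+1)\ge M^{N-\varepsilon}$ for large $M$.*

PROOF. Fix a setting of the binary coordinates that occurs in some $\xi_\sigma$. The remaining linear program has value at least $\min C$. By duality, on the allocations with this setting, $C-\min C$ is a nonnegative combination of the $R$ slacks and the constant 1.

Extend these functions by zero to the other allocations. Over all settings, at most $2^\beta(R+1)$ functions then generate every cost. The proof of Theorem 1(a) bounds their number. ∎

## 7. Conclusions

For a fixed number of suppliers, listing one transportation problem per supply vector gives an exact relaxation whose size has the optimal exponent. No price-independent family of cuts or auxiliary variables improves it. Small linear discounts lower the exponent by at most one, although linear discounts were easy in the experiments of [15]. For a single discount step and many suppliers, listing the sets of discounted suppliers gives the optimal base.

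These results concern exactness. They do not bound the size of approximate relaxations, or the running time of algorithms that separate cuts from very large families. Two questions remain open: whether the exponent for linear discounts is $N-1$ or $N$, or lies in between, and what the exponents are when a smooth discount function has a fixed maximum rate.
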